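# Learning Decision Lists in an Infinite Attribute Space: Lower Bounds for Restricted Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum (1992) asked whether decision lists can be learned in the infinite-attribute model. This paper shows, with no complexity assumption, that they cannot be learned by deterministic algorithms using any of several standard forms of hypothesis. If the hypotheses are polynomial threshold functions of degree $K$, then lists of length $r$ force $2^{\Omega(r/K^2)}$ mistakes, up to a factor $O(K)$, on examples of only $O(K^3)$ attributes. If they are polynomial-size DNF or CNF formulas, decision trees, lists of terms, or unions or intersections of halfspaces, then lists and examples of size $N$ force $N^{\Omega(\log N/\log\log N)}$ mistakes. When running time is ignored, the exponent $r/K^2$ is optimal, and polynomial-size votes over terms with negated attributes achieve a polynomial mistake bound. Polynomial-time learning with unrestricted hypotheses is not settled here.

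**Keywords:** Mistake bounds, decision lists, infinite attribute spaces, polynomial threshold functions, approximate fingerprints.

## 1 Introduction

Consider a program that learns to sort mail. Each message has a few words from an unlimited vocabulary, and the user sorts by a short list of rules: one word means "keep," another overrides it and means "discard," a third overrides that. Every message is short and so is the policy. One might hope that the program could learn the policy after a few errors while storing its current guess in a familiar form, such as a list of rules or a table of weights.

The infinite-attribute model of Blum (1992) makes this hope precise. The number of mistakes must be polynomial in the size of the target and of the largest example, however large the vocabulary is. Blum gave algorithms for disjunctions, $K$-CNF and $K$-DNF, using formulas and threshold functions as hypotheses. He left open the case of decision lists (Rivest, 1987), which in the standard model can be learned with decision lists as hypotheses (Simon, 1995). He also showed that unlimited computation suffices to learn them, and concluded that a negative answer would probably need a complexity assumption.

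We show that no assumption is needed for the forms of hypothesis used by those efficient algorithms, or for several much richer ones. A learner that uses decision lists makes exponentially many mistakes on examples of five attributes. For polynomial threshold functions we determine the exponent at every degree, up to a constant factor. For DNF, CNF, decision trees, and unions or intersections of halfspaces, a polynomial mistake bound requires hypotheses of exponential size. On the other hand, if time is ignored, a small vote over conjunctions suffices, but only if the conjunctions may mention attributes that are *absent*.

The closest earlier work concerns attribute-efficient learning, which for this class implies learning in the infinite-attribute model (Blum et al., 1995). Klivans and Servedio (2006) learn lists of length $r$ over $m$ attributes with $2^{\tilde O(r^{1/3})}\log m$ mistakes, using polynomial threshold functions of degree $\tilde O(r^{1/3})$. Beigel (1994) showed that representing a certain list in degree $K$ takes weight $2^{\Omega(r/K^2)}$, and Servedio et al. (2012) proved further tradeoffs of this kind. Weight bounds limit the analysis of Winnow, but they are not mistake bounds for other learners. Beigel's list has only $r$ attributes, and all lists over those attributes can be learned with $\mathrm{poly}(r)$ mistakes in degree one. Our Theorem 1 obtains Beigel's exponent as a mistake bound for every update rule, with arbitrary real weights and small examples.

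The lower bounds for decision lists of Hancock et al. (1996) and Servedio (2000) use complexity assumptions. They concern the length of the hypothesis and the dependence on the total number of attributes. Unconditional bounds for restricted hypotheses are known when the *target* is a DNF formula or a decision tree (Angluin, 1990; Lavín and Raghavan, 1996; Hellerstein et al., 2012). We use Angluin's method, but our targets are easy in the standard model, so the difficulty must come from the size of the vocabulary.

## 2 The model

An *example* $\mathbf x$ is a finite subset of an infinite set of attributes, and its *size* is $|\mathbf x|$. Labels are $\pm1$. A *literal* asserts that an attribute is present or that it is absent, and a *term* is a conjunction of literals. A *decision list* of length $r$ is a sequence of $r$ rules, each a literal with a label, followed by a default label. It outputs the label of the first rule whose literal is satisfied.

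Learners are deterministic. At each stage the learner holds a hypothesis $h$, receives an example $\mathbf x$ from an adversary, predicts $h(\mathbf x)$, and is told the correct label. It may know $r$ and the maximum example size $n$ in advance, and it may use unlimited time. We restrict only the form of $h$.

Polynomials are real and multilinear in the $0/1$ indicators of the attributes. The hypothesis $\operatorname{sign}p$ is $+1$ where $p>0$ and $-1$ elsewhere. Logarithms are to base 2.

**Definition 1** *Given a distribution on finitely many targets $f$, a labeled example $(\mathbf x,y)$ is* $\epsilon$-safe *if $\Pr[f(\mathbf x)\ne y]\le\epsilon$.*

The following is the approximate-fingerprint argument of Angluin (1990).

**Lemma 1** *Suppose every permitted hypothesis is wrong on some $\epsilon$-safe labeled example of size at most $n$. Then every learner can be forced to make at least $1/\epsilon-1$ mistakes on one of the targets, with examples of size at most $n$.*

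**Proof:** Answer each of the first $\lceil1/\epsilon\rceil-1$ hypotheses with such a labeled example. By the union bound, some target agrees with all the labels given. ∎

## 3 Polynomial threshold hypotheses

We begin with the targets and the simplest form of hypothesis. Take a complete binary tree of depth $L$, and give a node at depth $j$ the label $(-1)^j$. Each node other than the root owns a *block* of attributes, and the blocks are disjoint.

For a leaf $u$, the list $f_u$ tests for the presence of the attributes in the blocks on the path to $u$, deepest block first. Each rule outputs the label of its node. The default is $+1$, the label of the root. The target is $f_u$ for a uniformly random leaf $u$.

**Definition 2** *A node is* active *in $\mathbf x$ if it is the root or its block meets $\mathbf x$. Let $s(\mathbf x)$ count the active nodes other than the root. We call $\mathbf x$* $y$-settled *if every child of every active node of label $-y$ is active.*

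Suppose $\mathbf x$ is $y$-settled and the leaf $u$ is inactive. The deepest active node on the path to $u$ has an inactive child, so its label is $y$, and $f_u(\mathbf x)=y$. Thus:

> If $\mathbf x$ is $y$-settled, then $(\mathbf x,y)$ is $s(\mathbf x)2^{-L}$-safe. $(*)$

For illustration, let each block have two attributes, and let $h$ be a decision list of any length. Ignore rules that require an attribute outside the tree. Let $-y$ be the output of the first remaining rule, or the default if none remains. We build a $y$-settled example that reaches this output.

If the rule requires an attribute of node $v$, include it, and if $v$ has label $-y$, include one attribute from each child of $v$. If $y=-1$, also activate both children of the root. Since blocks have two attributes, we can avoid an attribute that the rule negates. The example has size at most five. By Lemma 1, lists of length $2L$ force $2^L/5-1$ mistakes.

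A polynomial is harder to defeat, because it can notice that the children of a node become active whenever that node has the wrong label. We need to hide this dependence while keeping the examples small.

### 3.1 Hiding the active nodes

Fix an integer $K\ge1$, and in this subsection let blocks have $k=1000K^2$ attributes. Two measures on the subsets of a block are *equivalent* if they give the same integral to every monomial of degree at most $K$. The next lemma is a version of the dual polynomial for OR (Špalek, 2008), read as a statement about distributions as in Bogdanov et al. (2016).

**Lemma 2**

*(a) Every univariate polynomial $q$ of degree at most $K$ satisfies $|q(0)|\le2\max_{z\in\{1,\dots,k\}}|q(z)|$.*

*(b) There is a distribution $\nu$ on nonempty subsets of a block such that, for each $\theta\in[1/250,1]$, the mixture $(1-\theta)\delta_\emptyset+\theta\nu$ is equivalent to a distribution $\nu_\theta$ on nonempty subsets.*

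**Proof:** Interpolate at $z_0=1$ and $z_i=1000i^2$ for $1\le i\le K$. This gives $q(0)=\sum_i c_iq(z_i)$, where $\sum_i c_i=1$, $c_0>0$, $c_1<0$, and for $i\ge1$,

$$|c_i|=\frac1{1000i^2-1}\prod_{\substack{1\le j\le K\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{1000i^2-1}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac2{999i^2}.$$

Hence $\eta=\sum_{c_i<0}|c_i|$ lies in $(0,1/250)$, and $\sum_i|c_i|=1+2\eta<2$. This proves (a).

Let $\mu_z$ be uniform on the subsets of size $z$. A monomial of degree $j$ has mean $\binom zj/\binom kj$ under $\mu_z$, which is a polynomial of degree $j$ in $z$. Define

$$\nu=\frac1\eta\sum_{c_i<0}|c_i|\mu_{z_i},\qquad \nu'=\frac1{1+\eta}\sum_{c_i>0}c_i\mu_{z_i}.$$

By interpolation, $\delta_\emptyset+\eta\nu$ is equivalent to $(1+\eta)\nu'$. So we may take $\nu_\theta=(1-\theta)(1+\eta)\nu'+(\theta-(1-\theta)\eta)\nu$. ∎

The following procedure grows a few random branches from an example $\mathbf x_0$ and then uses Lemma 2 to settle the result. Its first step does not depend on the desired label.

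GROW($\mathbf x_0,y$)

1. Mark each node inactive in $\mathbf x_0$ independently with probability $\gamma=1/216$. Working down from the root, put a marked node into $U$ if its parent is active in $\mathbf x_0$ or is in $U$. Form $\mathbf x^*$ by adding to $\mathbf x_0$ an independent sample from $\nu$ in each block of $U$.

2. Let $W$ consist of the nodes of $U$ with label $-y$. Let $G$ consist of the nodes of label $y$ that are inactive in $\mathbf x_0$ and whose parent is active in $\mathbf x_0$ or is in $W$.

3. For each $v\in G$, let $\theta_v=\Pr[v\in U\mid W]$, and replace the contents of block $v$ by an independent sample from $\nu_{\theta_v}$. Output the resulting example $\mathbf x^y$.

**Lemma 3** *Step 3 is well defined. The output is $y$-settled and has $s(\mathbf x^y)\le3s(\mathbf x_0)+3|U|+2$. Every polynomial $p$ of degree at most $K$ satisfies $\mathbb E\,p(\mathbf x^{+1})=\mathbb E\,p(\mathbf x^{-1})$.*

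**Proof:** In this paragraph and the next, "active" refers to $\mathbf x_0$. The possible values of $U$ are the sets $Y$ of inactive nodes in which each parent is active or in $Y$. Let $\partial Y$ be the inactive nodes outside $Y$ whose parent is active or in $Y$. Then

$$\Pr[U=Y]=\gamma^{|Y|}(1-\gamma)^{|\partial Y|}.$$

Fix $W$, which determines $G$. The possible values of $U$ are now $W\cup Z$, where $Z\subseteq G$ contains every node of $G$ that has a child in $W$. Up to a factor depending only on $W$, such a value has probability

$$\prod_{v\in Z}\gamma(1-\gamma)^{j_v}\prod_{v\in G\setminus Z}(1-\gamma),$$

where $j_v\le2$ counts the inactive children of $v$ outside $W$. So, given $W$, the events $v\in U$ for $v\in G$ are independent, and $\theta_v\ge\gamma(1-\gamma)^2>1/250$.

Given $W$, the blocks of $\mathbf x^*$ are therefore independent, and block $v\in G$ has distribution $(1-\theta_v)\delta_\emptyset+\theta_v\nu$. Step 3 replaces each of these distributions by an equivalent one. Since a monomial factors over the blocks, $\mathbb E\,p(\mathbf x^y)=\mathbb E\,p(\mathbf x^*)$ for both values of $y$.

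The active nodes of label $-y$ in $\mathbf x^y$ are those of $\mathbf x_0$ and those of $W$. Each of their children is active in $\mathbf x_0$ or belongs to $G$, so $\mathbf x^y$ is $y$-settled. Finally, $s(\mathbf x^y)=s(\mathbf x_0)+|W|+|G|$ and $|G|\le2(s(\mathbf x_0)+1+|W|)$. ∎

### 3.2 The mistake bound

GROW occasionally produces a large example, which the adversary may not use. A polynomial with unrestricted coefficients could be enormous on these examples. We deal with this by choosing $\mathbf x_0$ according to the polynomial.

**Theorem 1** *Suppose each hypothesis is the sign of a polynomial having at most $2^K$ monomials of degree greater than $K$. Then decision lists of length at most $r$, with examples of size at most $131000K^3$, force at least*

$$\frac{2^{\lfloor r/(2000K^2)\rfloor}}{131K}-1$$

*mistakes.*

**Proof:** Use blocks of $2k$ attributes and depth $L=\lfloor r/(2k)\rfloor$. We may assume $L\ge1$. Let $\operatorname{sign}p$ be a permitted hypothesis.

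Split each block into $k$ pairs, and keep one random member of each pair. Set all other attributes to zero. A monomial of degree greater than $K$ survives with probability at most $2^{-K-1}$, so some choice removes all such monomials. Fix that choice. Now $p$ has degree at most $K$ and blocks have $k$ attributes. (Reductions of this kind from size to degree are standard; see Krause and Pudlák, 1997.)

By $(*)$ and Lemma 1, it suffices to find a label $y$ and a $y$-settled example with $s(\mathbf x)\le131K$ and $\operatorname{sign}p(\mathbf x)\ne y$. Suppose there is none. Then

$$y\,p(\mathbf x)\ge0\quad\text{whenever $\mathbf x$ is $y$-settled and }s(\mathbf x)\le131K.\tag{1}$$

Let $V=\max\{|p(\mathbf x)|:s(\mathbf x)\le K\}$. The empty example is $(+1)$-settled, so $V\ge p(\emptyset)>0$.

First, every example satisfies

$$|p(\mathbf x)|\le3^{s(\mathbf x)}V.\tag{2}$$

To see this, let $g(I)$ be the value of $p$ when only the set $I$ of nonempty blocks of $\mathbf x$ is retained. Then $g$ is multilinear of degree at most $K$ in the indicator of $I$. For $|J|\le K$, its coefficient at $J$ is $\sum_{I\subseteq J}(-1)^{|J\setminus I|}g(I)$, which has magnitude at most $2^{|J|}V$. Summing over $J$ gives (2).

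Next we find a settled example on which $p$ is large. Take $\mathbf x$ attaining $V$. At most $2K$ inactive nodes are children of its active nodes of label $-1$. Add an independent uniform subset of size $z$ in each of their blocks, and let $q(z)$ be the expected value of $p$. Then $q$ is a polynomial of degree at most $K$ with $|q(0)|=V$. For $z\ge1$ the example is always $(+1)$-settled. By Lemma 2(a) and (1), there is a $(+1)$-settled $\mathbf x_0$ with

$$s_0:=s(\mathbf x_0)\le3K,\qquad p(\mathbf x_0)\ge V/2.$$

Run GROW from $\mathbf x_0$. A value of $U$ of size $u$ can be encoded by visiting, in breadth-first order, the $s_0+1+u$ nodes that are active in $\mathbf x_0$ or in $U$, and recording which children of each lie in $U$. Hence $\Pr[|U|=u]\le4^{s_0+1+u}\gamma^u$. By (2) and Lemma 3, for either $y$,

$$\begin{aligned}\mathbb E\big[\,|p(\mathbf x^y)|\,\mathbf 1_{|U|>40K}\big]&\le V\sum_{u>40K}3^{3s_0+3u+2}\,4^{s_0+1+u}\,216^{-u}\\&=36\cdot108^{s_0}\,2^{-40K}V\;\le\;2^{-13K}V.\end{aligned}$$

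When $|U|\le40K$ we have $s(\mathbf x^y)\le131K$, so (1) applies. It follows that

$$\mathbb E\,p(\mathbf x^{-1})\le2^{-13K}V.$$

With probability at least $(1-\gamma)^{2(s_0+1)}\ge2^{-3K-1}$, the set $U$ is empty. In that case $\mathbf x^{+1}=\mathbf x_0$, because $\mathbf x_0$ is $(+1)$-settled and so $G$ is empty. Using (1) on the other outcomes with $|U|\le40K$, we get

$$\mathbb E\,p(\mathbf x^{+1})\ge2^{-3K-2}V-2^{-13K}V>2^{-13K}V.$$

The two expectations differ, contradicting Lemma 3. ∎

Degree $K$ includes all $K$-CNF formulas, $K$-DNF formulas and $K$-decision lists. Degree one includes the threshold hypotheses in Section 4 of Blum (1992). So for every fixed $K$, these forms require $2^{\Omega(r)}$ mistakes on examples of constant size.

Two other consequences are worth noting. Take $K=\lfloor(r/131000)^{1/3}\rfloor$ and examples of size at most $r$. A learner using polynomials of *any* degree then needs either $2^{\Omega(r^{1/3})}$ monomials or $2^{\Omega(r^{1/3})}$ mistakes. Also, the tree has only $O(K^22^L)$ attributes. So in the standard model with $m$ attributes, hypotheses of any fixed degree incur $\Omega(m)$ mistakes on lists of length $O(\log m)$.

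## 4 Formulas, trees, and halfspaces

A single term can assert that a whole block is absent, which a sparse polynomial cannot do. We now turn to hypotheses with this ability.

A *term list* is a decision list whose rules may be terms of any width. We count its default as a final, empty term. A DNF formula, CNF formula or decision tree converts to a term list with at most one more term than it has terms, clauses or leaves.

**Theorem 2** *Let $N\ge4$ and $S\ge1$ be integers such that*

$$L=\left\lfloor\frac{\log N}{40\log\log(NS)}\right\rfloor\ge8.$$

*Suppose each hypothesis is a term list of at most $S$ terms, or a union or intersection of at most $S$ halfspaces. Then decision lists of length at most $N$, with examples of size at most $N$, force at least $N^{L/4}$ mistakes.*

For polynomial $S$ the bound is $N^{\Omega(\log N/\log\log N)}$. Conversely, a polynomial mistake bound with these hypotheses requires $S\ge2^{N^{\Omega(1)}}$.

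The targets come from a wider tree. Let $\sigma=\log(NS)$, let $b=\lfloor\sigma^3\rfloor$, and let $D$ be the largest even integer at most $\sqrt N$. The assumptions give $\sigma\ge\log N\ge320$, $b^L\le N^{3/40}$, $b\le N^{1/100}$ and $SD^L\le2^{\sigma^2}$. Hence

$$D/b\ge N^{2/5},\qquad 6Db^{2L+2}\le N,\qquad 9SD^Le^{-b/32}<1.\tag{3}$$

Take a complete $D$-ary tree of depth $L$, which has at most $2D^L$ nodes. Each node $v$, including the root, has *layers* $j=1,2,\dots$. Layer $j$ has label $(-1)^j$ and consists of $D$ attributes $a_{v,j,1},\dots,a_{v,j,D}$. Layers beyond $b$ serve only in the analysis. A node is *present* in $\mathbf x$ if $\mathbf x$ has one of its attributes. Its *value* is then the label of its highest layer that meets $\mathbf x$.

Grow a subtree $R$ from the root by giving each of its nodes above depth $L$ a uniformly random set of $b$ children. The target tests the first $b$ layers of the nodes of $R$, one node at a time. Deeper nodes come first, and within a node higher layers come first. Each rule outputs the label of its layer, and the default is $+1$. The length is at most $2Db^{L+1}\le N$.

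**Definition 3** *An example is* $y$-covered *if it has size at most $N$, uses only the first $b$ layers, has the root present, and has at least $D/4$ present children at every present non-leaf node of value $-y$.*

On such an example the target outputs the value of a deepest present node of $R$. This can be $-y$ only if $R$ contains a present leaf, or contains a non-leaf node of value $-y$ and none of its present children. For a given node these events have probability at most $(b/D)^L$ and $(3/4)^b\le D^{-L}$, respectively. Thus:

> If $\mathbf x$ is $y$-covered, then $(\mathbf x,y)$ is $N(b/D)^L$-safe. $(**)$

Both arguments below use the same random choice. Every non-leaf node draws $b$ *forced children*, independently and uniformly with repetition. The *closure* $\mathrm{cl}(v)$ consists of $v$ and all nodes reached from it through forced children. It has at most $2b^L$ nodes.

### 4.1 Term lists

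We randomly restrict the examples so that each term either becomes unsatisfiable or remains compatible with both labels. It is then enough to defeat the first satisfiable term.

RESTRICT

1. Draw the forced children.

2. Independently for each node $v$, draw $c_v$ uniformly from $\{1,\dots,D\}$, and draw $i_v\ge1$ with $\Pr[i_v=i]=2^{-i}$. The two *states* of $v$ are $\{a_{v,j,c_v}:j\le i_v\}$ and $\{a_{v,j,c_v}:j\le i_v+1\}$. They have opposite values.

3. Call an example *regular* if it consists of one state for each node in some set that contains the root and is closed under taking forced children.

**Lemma 4** *For every term list $h$ of at most $S$ terms, there are a label $y$ and a $y$-covered example $\mathbf x$ with $h(\mathbf x)=-y$.*

**Proof:** Run RESTRICT, and consider one term $g$ of $h$. Call a node *dead* if both of its states contain an attribute negated in $g$. Call it *stuck* if only the larger state does, and *free* otherwise.

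Given $c_v$, let $j$ be the least index for which $a_{v,j,c_v}$ is negated in $g$. If there is none, $v$ is free. Otherwise $v$ is dead when $i_v\ge j$, which has probability $2^{1-j}$. It is stuck when $i_v=j-1$, which has probability at most $2^{1-j}$. So each node is at least as likely to be dead as stuck.

Call $v$ *fatal* if $\mathrm{cl}(v)$ contains a dead node, and *clean* if all nodes of $\mathrm{cl}(v)$ are free. Given the forced children, the nodes are dead, stuck or free independently. A closure is therefore at least as likely to contain a dead node as a stuck one, and

$$\Pr[v\text{ is not clean}]\le2\Pr[v\text{ is fatal}].$$

We claim that a given non-leaf node $v$ is fatal or has at least $D/4$ clean children, except with probability $2e^{-b/32}$. Whether a child is fatal or clean depends only on its own subtree. These outcomes are independent across children, and independent of the choice of forced children at $v$. Let $\phi$ be the average probability that a child of $v$ is fatal.

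- If $\phi\ge1/4$, Hoeffding's inequality gives at least $D/8$ fatal children, except with probability $e^{-D/32}$. One of them is then forced, except with probability $(7/8)^b$, and this makes $v$ fatal.
- If $\phi<1/4$, the expected number of clean children exceeds $D/2$. There are at least $D/4$, except with probability $e^{-D/8}$.

Since $b\le D$, the claim follows.

If $g$ has non-negated attributes at $b$ or more different nodes, a regular example can satisfy it only if each of those nodes drew the required $c_v$. This has probability at most $D^{-b}$. Also, $\Pr[i_v\ge b]=2^{1-b}$. Summed over all terms and nodes, these failure probabilities total at most $9SD^Le^{-b/32}<1$. So we can fix an outcome in which all $i_v<b$, and every term of $h$ satisfied by some regular example has two properties:

- Its non-negated attributes belong to fewer than $b$ nodes.
- With respect to this term, every non-leaf node is fatal or has at least $D/4$ clean children.

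Let $g$ be the first term of $h$ satisfied by some regular example $\mathbf x'$. It exists because the last term is empty. Let $-y$ be its output. Let $P$ be the union of the closures of the root and of the nodes with non-negated attributes in $g$. Then $|P|\le2b^{L+1}$, and every node of $P$ is present in $\mathbf x'$. No node of $P$ is fatal, since its whole closure is present in an example satisfying $g$.

Form $\mathbf x$ by copying $\mathbf x'$ on $P$. Then, for each clean child $u$ of a node of $P$, put every node of $\mathrm{cl}(u)\setminus P$ in its state of value $y$. The added nodes are free, so $\mathbf x$ satisfies $g$. It is regular, so it satisfies no earlier term. Hence $h(\mathbf x)=-y$.

Every node of value $-y$ lies in $P$, and so is a leaf or has at least $D/4$ present children. Finally, $|\mathbf x|\le b\,|P|\,(1+2Db^L)\le6Db^{2L+2}\le N$. Thus $\mathbf x$ is $y$-covered. ∎

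### 4.2 Unions and intersections of halfspaces

A linear function cannot reliably distinguish many attributes in a few nodes from a few attributes in each of many nodes. We use this to exchange one pattern for the other.

**Lemma 5** *The conclusion of Lemma 4 also holds if $h$ is a union or intersection of at most $S$ halfspaces.*

**Proof:** There is a label $y$ such that $h(\mathbf x)=-y$ exactly when $\mathbf x$ satisfies at least one of at most $S$ inequalities. Each has the form $\sum_{a\in\mathbf x}w_a\ge\theta$, possibly strict. Let $j\in\{1,2\}$ be the layer with label $y$.

For one such inequality, let $w(u)$ be the total weight of layer $j$ of node $u$. Sort the children of each non-leaf node by this weight, and divide them into a lower and an upper half. A given node has no forced child in its lower half with probability $2^{-b}$. By (3), we can fix the forced children so that, for every inequality, every non-leaf node has one in its lower half.

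Let $\mathbf x'$ contain all of layer $j$ and one attribute of layer $j+1$ at each node of $\mathrm{cl}(\text{root})$. All its present nodes have value $-y$, so it is $(-y)$-covered. If $h(\mathbf x')=y$ we are done. Otherwise, fix an inequality that $\mathbf x'$ satisfies. For each non-leaf $v\in\mathrm{cl}(\text{root})$, choose a forced child $u_0$ in its lower half and make two changes.

- For each child $u$ in the upper half that is not present, add the heaviest attribute in layer $j$ of $u$. Its weight is at least $w(u)/D\ge w(u_0)/D$.
- If $w(u_0)<0$, delete layer $j$ of $u_0$. That node remains present, with the same value.

If $w(u_0)\ge0$, the total weight does not fall. If $w(u_0)<0$, it rises by at least $w(u_0)/2-w(u_0)>0$. Different choices of $v$ change different nodes. So the resulting example $\mathbf x$ still satisfies the inequality, and $h(\mathbf x)=-y$.

The new nodes have value $y$, and each old non-leaf node now has at least $D/2$ present children. Also $|\mathbf x|\le4Db^L\le N$. Thus $\mathbf x$ is $y$-covered. ∎

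**Proof of Theorem 2:** By Lemmas 4 and 5, $(**)$ and (3), every permitted hypothesis is wrong on an $N^{1-2L/5}$-safe labeled example of size at most $N$. Lemma 1 gives $N^{2L/5-1}-1$ mistakes. This is at least $N^{L/4}$, because $L\ge8$ and $N\ge2^{320}$. ∎

## 5 Hypotheses that suffice

We now show where such lower bounds must stop. The learners in this section are given $n,r\ge1$ and are not claimed to run in polynomial time.

**Theorem 3** *With unlimited computation, decision lists of length at most $r$ can be learned from examples of size at most $n$ in either of the following ways.*

*(a) With $O(r\log(2nr))$ mistakes, where each hypothesis is a threshold on the number of satisfied terms among $\mathrm{poly}(n,r)$ terms.*

*(b) For any $K\ge1$, with $2^{O(1+r/K^2)}r\log(2nr)$ mistakes, where each hypothesis is the sign of a polynomial of degree at most $K$ with at most $2^{O(r/K^2)}(r+1)^K\mathrm{poly}(n,r)$ monomials.*

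The procedure combines known ideas. It grows partial targets as Blum grows seeds, weights them as in Littlestone and Warmuth (1994), and samples a small vote as in Bshouty et al. (1996).

A *candidate* consists of $r$ rules and a default. It specifies all output labels and which literals are negated, but may leave the attribute of any rule blank. A blank is treated as an attribute that never occurs, so a candidate computes a decision list. Suppose each candidate $e$ has an associated real function $p_e$, depending only on its attributes, such that

$$1\le e(\mathbf x)\,p_e(\mathbf x)\le\Lambda\quad\text{for all }\mathbf x.\tag{4}$$

SAMPLE-AND-VOTE

1. Begin with the $2\cdot4^r$ entirely blank candidates, each of weight 1.

2. Let $\bar p$ be the weighted average of the functions $p_e$. Choose a smallest multiset of current candidates whose unweighted average is within $1/2$ of $\bar p$ everywhere. Predict with the sign of that average.

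3. After a mistake on $\mathbf x$, replace each candidate that was wrong by all the ways of filling one of its blanks with an attribute of $\mathbf x$. Give each replacement a $1/(2nr)$ fraction of its parent's weight. Return to step 2.

**Proof of Theorem 3:** Pad the target to exactly $r$ rules. Call a candidate *faithful* if it is the target with some attributes blanked. A faithful candidate can err only on an example containing one of those attributes, and then it has a faithful replacement. There are $r$ blanks, so the total weight never falls below $(2nr)^{-r}$.

Suppose the learner errs on $(\mathbf x,y)$, and the wrong candidates hold a fraction $\beta$ of the weight. Then $1/2\ge y\bar p(\mathbf x)\ge1-\beta-\beta\Lambda$, so $\beta\ge1/(2\Lambda+2)$. Step 3 removes at least half of their weight. The number of mistakes is therefore at most $M=O(\Lambda r\log(2nr))$.

The candidates mention at most $nM$ attributes. By Hoeffding's inequality and a union bound over the $2^{nM}$ assignments, a multiset of size $O(\Lambda^2nM)$ suffices in step 2.

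For (a), take $p_e=e$ and $\Lambda=1$. A list outputs $+1$ exactly when one of at most $r+1$ mutually exclusive terms holds. So a vote over lists is a threshold on a count of terms.

For (b), we follow the block construction of Klivans and Servedio (2006), using two published facts. The position of the minimum of $t$ distinct values can be found with error probability at most $1/8$ by $O(\sqrt t)$ quantum queries (Dürr and Høyer, 1996, with constant repetition). The output probabilities of a $T$-query quantum algorithm are polynomials of degree at most $2T$ in its input bits (Beals et al., 2001).

Consider $t$ rules with labels $y_1,\dots,y_t$, and let $z_i\in\{0,1\}$ be the value of the $i$th literal. Find the index $i$ minimizing $(1-z_i,i)$ lexicographically, query $z_i$, and output $y_iz_i$. The expected output is a polynomial $Q$ of degree $O(\sqrt t)$. It is exactly zero if no literal holds, and otherwise is within $1/4$ of the label of the first satisfied rule. For $t=1$ we simply use $Q=y_1z_1$. Thus degree $K$ handles groups of $t=\Omega(K^2)$ rules, with $t\ge1$.

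Divide the rules of $e$ into $m=\lceil r/t\rceil$ consecutive groups, numbered from $m$ for the first down to 1. With $y_0$ the default label, put

$$p_e=8\Big(y_0+\sum_{j=1}^m3^jQ_j\Big).$$

If no rule is satisfied, $p_e=8y_0$. If the first satisfied rule is in group $j$, then

$$e\,p_e\ge8\Big(\frac34\,3^j-\frac54\cdot\frac{3^j-1}2\Big)\ge1.$$

So (4) holds with $\Lambda=15\cdot3^m$. Each $p_e$ has degree at most $K$ in at most $r$ attributes, and hence has at most $(r+1)^K$ monomials. ∎

Part (b) matches the exponent of Theorem 1 at every degree. With $K$ near $r^{1/3}$, it also shows that the bound $2^{\Omega(r^{1/3})}$ on monomials or mistakes is tight up to a logarithmic factor in the exponent.

## 6 Conclusions

In the standard model, decision lists can be learned using decision lists. In the infinite-attribute model, no deterministic learner achieves a polynomial mistake bound using decision lists or threshold functions of fixed degree. The same holds for polynomial-size DNF or CNF formulas, trees, term lists, unions or intersections of halfspaces, and weighted votes over monotone terms. These obstacles remain however much time the learner is given.

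Votes over terms with negated attributes escape the lower bounds, but Theorem 3 does not find such votes efficiently. Blum's question for unrestricted polynomial-time learners is therefore not answered here. We also leave open whether the bound in Theorem 2 is tight, and whether a superpolynomial bound holds for lists whose rules are halfspaces.
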